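# From Leave-One-Out Stability to Differential Privacy: Non-Convex Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Few non-convex models admit efficient differentially private (DP) algorithms with sharp risk bounds. The leading example, a single ReLU neuron, is solved through a convex surrogate. We give a general method that needs no convexity. Our algorithm, DP-StableBag, treats an arbitrary learner as a black box and is $(\varepsilon,\delta)$-DP on every dataset. Suppose that on $n$ i.i.d. records, except with polynomially small probability, the learner's output is polynomially bounded and moves by at most $\Delta$ when any one record is deleted. From $\widetilde O(n/\varepsilon)$ records and polynomially many calls, DP-StableBag returns the learner's averaged output plus Gaussian noise calibrated to $\Delta$.

We derive two consequences. First, consider a locally regular model with $p$ parameters that some non-private algorithm localizes from $n_0$ records. It can be learned privately with squared error $\widetilde O(p/N+p^2/(N\varepsilon)^2)$ and polynomial overhead in time, once $N\ge\widetilde\Omega((n_0+p)/\varepsilon)$. Second, consider well-specified, non-degenerate networks of a fixed architecture on Gaussian features with unknown covariance. We learn them in polynomial time with excess risk $\widetilde O(d/N+d^2/(N\varepsilon)^2+1/(N\varepsilon))$ once $N\ge\widetilde\Omega(d/\varepsilon)$, for any condition number. For bounded weights and decaying eigenvalues, $d$ is replaced by a cut-off index, so the bound applies when $d\gg N$.

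## 1 Introduction

Differential Privacy (DP) [11] is well understood for convex learning. For general non-convex Lipschitz losses the picture is much weaker. The optimal excess risk is attained in exponential time, while the known polynomial-time bounds decay only logarithmically in the sample size $N$ [13].

This has led to the study of specific models. Shen et al. [24] and Ding et al. [8, 9] treat a single ReLU neuron. In particular, [8] shows that the cost of privacy can depend on the spectrum of the features instead of their dimension, and asks whether such conclusions extend to other non-convex problems.

Two obstacles stand in the way. First, these works privatize GLMtron [15], whose update is the gradient of a convex surrogate. Efficient learners for richer models usually begin with a global step, such as a spectral method, a tensor decomposition or a search. One record can change the result of that step completely. Second, the generic remedy, subsample-and-aggregate [22], uses only the accuracy of a learner. With $p$ parameters it multiplies the sample size by about $\sqrt p/\varepsilon$.

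The GLMtron update suggests another route. Unlike the true ReLU gradient, it is Lipschitz in the weights. A Lipschitz update that contracts on average forgets its starting point and gives each record a small influence. A learner that ends with such updates is therefore stable on typical samples, however it was initialized. We show that this typical stability is enough for worst-case privacy, in polynomial time. There are three contributions, summarized in Table 1.

**1)** We propose DP-StableBag, which is private for every learner and every dataset (Theorem 4.1). If the learner is leave-one-out stable with high probability on $n$ i.i.d. records, then $\widetilde O(n/\varepsilon)$ records suffice to release its output with noise calibrated to that stability (Theorem 4.2). The number of calls is polynomial in $N$, $\log(1/\delta)$ and the ratio of the output's size to its stability. For sub-Gaussian features and $n$ above the effective dimension, the noise is shaped by the unknown covariance, and its cost in prediction error depends on the effective dimension only.

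**2)** For locally regular models (Assumption 5.1), any non-private algorithm that finds a neighborhood of the true parameter can be used privately. The overhead is $\widetilde O(1/\varepsilon)$ in samples and polynomial in time (Theorem 5.2). The algorithm itself need not be stable.

**3)** We learn well-specified networks of a fixed architecture on Gaussian features with unknown covariance, under a non-degeneracy condition (Theorem 6.2). This covers one-hidden-layer ReLU networks with well-conditioned neurons, bounded biases and output weights bounded away from zero. For bounded weights, eigenvalues $\lambda_i\le i^{-r}$ with $r>1$, and constant $\varepsilon$, the excess risk is $\widetilde O(N^{-r/(1+r)})$. This is the non-private rate for one neuron [30].

The algorithms and all proofs are in the appendix.

Table 1: Polynomial-time $(\varepsilon,\delta)$-DP guarantees, without logarithmic factors. Here $m$ is the number of first-layer neurons and $n_0$ is the sample size of a non-private initializer.

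| Method | Model | Data assumptions | Guarantee |
|---|---|---|---|
| [8], Corollary 4.3 | one neuron | symmetric, $\lambda_i=i^{-r}$ | $N^{-r/(1+2r)}$ at constant $\varepsilon$ |
| [9] | one neuron | symmetric, sub-Gaussian | $\frac dN+\frac{\mathrm{cond}(\mathbf H)^2d^2}{N^2\varepsilon^2}$ |
| [24] | two-layer ReLU | bounded | risk $\alpha$ from $e^{O(m/\alpha)}/\varepsilon^2$ records |
| [22, 28] | locally regular | Assumption 5.1 | needs $N\gtrsim p^{3/2}/\varepsilon$ if $n_0\asymp p$ |
| **Theorem 5.2** | locally regular | Assumption 5.1 | $\frac pN+\frac{p^2}{N^2\varepsilon^2}$ for $N\gtrsim\frac{n_0+p}\varepsilon$ |
| **Theorem 6.2** | fixed network | Assumption 6.1 | $\frac dN+\frac{d^2}{N^2\varepsilon^2}+\frac1{N\varepsilon}$ for $N\gtrsim\frac d\varepsilon$ |

## 2 Related Work

**Private Nonconvex Learning** The results of [8, 9, 24] are the closest in aim. They cover more feature distributions than Theorem 6.2, but either treat one neuron or need exponentially many records in the inverse accuracy. Reductions from robustness [2] are general but not efficient in general. Our network learner combines principal Hessian directions [19], a random projection as in [1], and an iteration resembling the noisy power method [14]. Leave-one-out arguments are a standard tool for non-private non-convex estimation [21].

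**Privatizing Black-Box Statistics** Propose-test-release [10] needs the distance to an unstable dataset, which is usually hard to compute. The wrappers of [18, 20] approximate a black-box statistic on the given dataset with $N^{O(\log(1/\delta)/\varepsilon)}$ calls, and [20] shows that this is essentially necessary for that task. We avoid this barrier by evaluating the learner on subsamples. Trade-offs between samples and calls are studied in [26], and [5] treats monotone statistics. Subsampling stability handles discrete outputs [27]. Estimating sensitivity by sampling gives guarantees that differ from worst-case DP [23, 31].

We reuse three ideas. Bagging gives stability on average over the deleted record [25]. The private parity learner of [16] combines subsampling, a random abort and a one-sided likelihood bound. Noise shaped by an unreleased covariance matrix comes from [3, 4], where stable estimators are built by hand for means and least squares.

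## 3 Preliminaries

**Notations**: Bold letters denote vectors and matrices. For a positive semi-definite (PSD) matrix $\mathbf A$ and $\mathbf W\in\mathbb R^{d\times m}$, let $\|\mathbf W\|_{\mathbf A}^2=\operatorname{tr}(\mathbf W^\top\mathbf A\mathbf W)$. Unmarked norms are Euclidean or spectral. We write $a\lesssim b$ for $a\le Cb$. The constants $c,C$ may change from line to line.

A dataset is a sequence of records $z$, each with a feature vector $\mathbf x\in\mathbb R^d$. We write $T-z$ for $T$ with one record deleted. A *$q$-subsample* keeps each record independently with probability $q$. Throughout, $\varepsilon,\delta\in(0,1]$, $L\ge\log(4N^2/\delta)$ is an integer, and $\widetilde O$ hides powers of $L$. Running times count real arithmetic, Gaussian draws and standard linear algebra.

**Definition 3.1** (Differential Privacy [11]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in O)+\delta$ for every event $O$ and all datasets $D,D'$ of size $N$ that differ in one record.

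**Definition 3.2** (Stable Sample). A *learner* is any measurable map $f$ from datasets to $\mathbb R^{d\times m}$. For $0<\Delta\le R$, a dataset $T$ is *$(\mathbf A,\Delta,R)$-stable* if
$$\|f(T)\|_{\mathbf A}\le R\qquad\text{and}\qquad\|f(T)-f(T-z)\|_{\mathbf A}\le\Delta\quad\text{for all }z\in T.$$

**Assumption 3.3** (Features). The records are i.i.d., $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]$, and $\|\mathbf v^\top\mathbf x\|_{\psi_2}\lesssim\|\mathbf v\|_{\mathbf H}$ for all $\mathbf v$. For the chosen $\lambda\ge0$, the matrix $\mathbf H_\lambda=\mathbf H+\lambda\mathbf I$ is invertible. We write $D_{\rm eff}=\operatorname{tr}(\mathbf H\mathbf H_\lambda^{-1})$.

**Remark 1.** The features only define the norm in which stability is measured. Setting them to zero and taking $\lambda=1$ gives the *Euclidean version*, in which $\mathbf H_\lambda=\mathbf I$ and the records may have any distribution. Randomized learners are covered by attaching an independent seed to each record.

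## 4 Proposed DP-StableBag Algorithm

It is natural to test whether the dataset is stable and, if so, release $f$ with Gaussian noise. This is not private, because a stable dataset can have an unstable neighbor and the test tells them apart. Testing all deeper deletions repairs the problem at super-polynomial cost.

We instead test random subsamples. Let $b(S)$ be the probability that a $(1/L)$-subsample of $S$, called a *bag*, is unstable. A bag misses a given record with probability $1-1/L$, so
$$b(S-z)\le\frac{b(S)}{1-1/L}.\tag{1}$$
Adding a record may raise $b$ enormously, but deleting one cannot. Hence if $S$ passes the test with non-negligible probability, then $S-z$ passes with comparable probability and has nearly the same average over bags. This gives one direction of the privacy inequality. An outer subsample supplies the other, since it leaves out any given record with probability close to one.

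Algorithm 1 runs $J$ rounds. Each round draws a $q$-subsample, tests $M$ bags from it, and either aborts or releases their noisy average. Given $n\ge1$, $\Delta$, $R$ and $\lambda$, the parameters are
$$q=\frac{Ln}N,\quad J=\Big\lfloor\frac{e^{-23}\varepsilon^2}{q^2L}\Big\rfloor,\quad M=\Big\lceil\frac{20LR^2}{\Delta^2}\Big\rceil,\quad h=\frac1{4(L+m)},\quad\sigma=4\Delta\sqrt{2L}.\tag{2}$$

**Theorem 4.1** (Privacy Guarantee). *For every learner $f$ and all $n\ge1$, $0<\Delta\le R$ and $\lambda\ge0$, DP-StableBag is $(\varepsilon,\delta)$-DP. It calls $f$ at most $JM(N+1)=O(N^3LR^2/\Delta^2)$ times.*

**Remark 2.** Nothing is assumed about the learner or the data. A wrong value of $\Delta$ can make the algorithm abort, but cannot break privacy.

**Theorem 4.2** (Utility Guarantee). *Let Assumption 3.3 hold, with $n\ge Cm(D_{\rm eff}+L)$ and $N\varepsilon\ge CnL^2$. Let $T$ be an $(n/N)$-subsample of the $N$ records. Let $f^\circ$ be a square-integrable statistic such that, with probability at least $1-\beta$, $T$ is $(2\mathbf H_\lambda,\Delta,R)$-stable and $f(T)=f^\circ(T)$. Then there is an event $\mathcal E$ of probability at least $1-JM\beta-1/N$ on which DP-StableBag does not abort, and for every PSD matrix $\mathbf B$ and every $\mathbf W_*$,*
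$$\mathbb E\big[\|\mathbf W_{\rm priv}-\mathbf W_*\|_{\mathbf B}^2\,\mathbb 1_{\mathcal E}\big]\lesssim bias+variance+privacy,$$
*where, with $v=\mathbb E\|f^\circ(T)-\mathbb Ef^\circ(T)\|_{\mathbf B}^2$,*
$$bias=\|\mathbb Ef^\circ(T)-\mathbf W_*\|_{\mathbf B}^2,\qquad variance=\frac nNv,\qquad privacy=\frac{n^2L^3}{N^2\varepsilon^2}\Big(v+Lm\Delta^2\operatorname{tr}(\mathbf B\mathbf H_\lambda^{-1})\Big).$$
*Moreover, on $\mathcal E$ the output is an average of values of $f$ plus a noise matrix. Given all other randomness, its columns are i.i.d. $\mathcal N(0,\boldsymbol\Gamma)$ with $\frac{\sigma^2}{2J}\mathbf H_\lambda^{-1}\preceq\boldsymbol\Gamma\preceq\frac{8\sigma^2}J\mathbf H_\lambda^{-1}$.*

**Remark 3.** The statistic $f^\circ$ appears only in the analysis. It lets us ignore how $f$ behaves on a rare event. For prediction error we take $\mathbf B=\mathbf H$, and the trace equals $D_{\rm eff}$.

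**Two Simple Cases** **1)** Take the Euclidean version with $p$ parameters and $n\asymp N\varepsilon/L^2$. The bound becomes the learner's own mean squared error plus $O(p\Delta^2)$. A regular estimator has squared error $p/n$ and $\Delta\approx\sqrt p/n$. The noise is then negligible once $n\gtrsim p$, so $\widetilde O(p/\varepsilon)$ records suffice where subsample-and-aggregate needs about $p^{3/2}/\varepsilon$. **2)** For the mean of unit vectors, $\Delta\approx1/n$. Taking $n\asymp L$ gives $\widetilde O(1/N+p/(N\varepsilon)^2)$. By the lower bound of [6], the privacy term cannot be improved in general by more than logarithmic factors.

## 5 Advanced Use with Arbitrary Initializers

We now show that local regularity of a model supplies the stability that Theorem 4.2 needs. Let $\boldsymbol l(\mathbf w,z)\in\mathbb R^p$ be a computable update direction, with the step size included, and let $\bar{\boldsymbol l}(\mathbf w)=\mathbb E\,\boldsymbol l(\mathbf w,z)$. It need not be a gradient.

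**Assumption 5.1** (Local Regularity). The records are i.i.d. There are a known constant $\kappa\ge2$ and a point $\mathbf w_*$ with $\|\mathbf w_*\|\le N$ such that, for all $\mathbf w,\mathbf w'$ within $1/\kappa$ of $\mathbf w_*$ and all $s\ge2$:

(A) $\bar{\boldsymbol l}(\mathbf w_*)=0$ and $\|\mathbf w-\mathbf w'-\bar{\boldsymbol l}(\mathbf w)+\bar{\boldsymbol l}(\mathbf w')\|\le(1-1/\kappa)\|\mathbf w-\mathbf w'\|$.

(B) $(\mathbb E\|\boldsymbol l(\mathbf w,z)\|^s)^{1/s}\le\kappa s^2\sqrt p$ and $(\mathbb E\|\boldsymbol l(\mathbf w,z)-\boldsymbol l(\mathbf w',z)\|^s)^{1/s}\le\kappa s^2\sqrt p\,\|\mathbf w-\mathbf w'\|$.

(C) An algorithm $\mathcal I$, given $n_0$ records, returns a point within $1/(6\kappa)$ of $\mathbf w_*$ with probability at least $3/4$.

**Remark 4.** Conditions (A) and (B) concern one ball of constant radius, and the landscape elsewhere is arbitrary. For a small multiple of a gradient, (A) holds when the population loss is smooth and strongly convex on that ball and is minimized at $\mathbf w_*$. Condition (B) is the Lipschitz property that distinguishes GLMtron from the true ReLU gradient. If the model has symmetries, (C) requires $\mathcal I$ to select one representative.

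**Theorem 5.2** (Privacy and Utility Guarantee). *There is an $(\varepsilon,\delta)$-DP algorithm that runs in time polynomial in $N$, $L$, $p$ and the costs of $\mathcal I$ and $\boldsymbol l$. Under Assumption 5.1, if $N\varepsilon\ge C(n_0+p)L^9$, then with probability at least $0.9$,*
$$\|\mathbf w_{\rm priv}-\mathbf w_*\|^2\lesssim L^8\Big(\frac pN+\frac{p^2}{N^2\varepsilon^2}\Big).$$
*The constants depend only on $\kappa$.*

**Remark 5.** For these models, privacy adds no computational barrier. Any efficient non-private initializer transfers to the private setting with no need to inspect it. The rate has the same form as the lower bound for linear regression [7].

## 6 Networks in the Overparameterized Regime

Section 5 uses a known Euclidean geometry. With unknown feature covariance, the right geometry is itself private, and estimating it in spectral norm takes $\Omega(d^{3/2})$ records [17]. DP-StableBag never releases it.

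**Assumption 6.1** (Network Model). The records are i.i.d., with $\mathbf x\sim\mathcal N(0,\mathbf H)$ for an unknown $\mathbf H\succ0$, and
$$y=F_{\boldsymbol\theta_*}(\mathbf W_*^\top\mathbf x)+\xi,\qquad\mathbf W_*\in\mathbb R^{d\times m},\quad\boldsymbol\theta_*\in[-1,1]^s.$$
The noise $\xi$ is centered, independent of $\mathbf x$, and satisfies $\|\xi\|_{\psi_2}\le\kappa$. The numbers $m,s,\kappa$ are known constants.

(A) The family $F_{\boldsymbol\theta}$ is known and efficiently computable, $|F_{\boldsymbol\theta}(0)|\le\kappa$, and $|F_{\boldsymbol\theta}(\mathbf a)-F_{\boldsymbol\theta'}(\mathbf a')|\le\kappa\|\mathbf a-\mathbf a'\|+\kappa(1+\|\mathbf a\|)\|\boldsymbol\theta-\boldsymbol\theta'\|$.

(B) The eigenvalues of $\boldsymbol\Omega=\mathbf W_*^\top\mathbf H\mathbf W_*$ lie in $[1/\kappa,\kappa]$.

(C) With $\tilde{\mathbf a}=\boldsymbol\Omega^{-1/2}\mathbf W_*^\top\mathbf x$, all singular values of $\mathbf Q=\mathbb E[y(\tilde{\mathbf a}\tilde{\mathbf a}^\top-\mathbf I)]$ are at least $1/\kappa$.

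**Remark 6.** The layers after the first form $F_{\boldsymbol\theta}$ and may have any fixed depth. For $F_{\boldsymbol\theta}(\mathbf a)=\sum_{j\le m}\theta_j\operatorname{ReLU}(a_j-\theta_{m+j})$, Gaussian integration by parts gives $\mathbf Q=\boldsymbol\Omega^{1/2}\operatorname{diag}(\theta_j\varphi_j(\theta_{m+j}))\boldsymbol\Omega^{1/2}$, where $\varphi_j$ is the density of $\mathcal N(0,\Omega_{jj})$. So (C) follows from (B), after enlarging $\kappa$, whenever the output weights are bounded away from zero. Their signs are arbitrary.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf H$, with $\lambda_i=0$ for $i>d$. Define
$$\mathcal L(\mathbf W,\boldsymbol\theta)=\tfrac12\mathbb E\big(F_{\boldsymbol\theta}(\mathbf W^\top\mathbf x)-y\big)^2,\qquad b_k=\|\mathbf W_*\|_F^2\Big(\lambda_{k+1}+\frac1k\sum_{i>k}\lambda_i\Big).$$

**Theorem 6.2** (Privacy and Utility Guarantee). *Algorithm 3 is $(\varepsilon,\delta)$-DP and, for fixed $m,s,\kappa$, runs in time polynomial in $N$, $d$ and $L$. Under Assumption 6.1, suppose its cut-off $k\in[m,d]$ satisfies $b_k\le c$ and $N\varepsilon\ge CkL^7$. Then with probability at least $0.9$,*
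$$\mathcal L(\mathbf W_{\rm priv},\boldsymbol\theta_{\rm priv})-\mathcal L(\mathbf W_*,\boldsymbol\theta_*)\lesssim b_k+L^{11}\Big(\frac kN+\frac{k^2}{N^2\varepsilon^2}+\frac1{N\varepsilon}\Big).$$
*The constants depend only on $m,s,\kappa$.*

**Corollary 6.3.** *Under Assumption 6.1, the following excess risks are attained with probability at least $0.9$.*

1. *For any $\mathbf H\succ0$ and $N\varepsilon\ge CdL^7$, with no bound on $\|\mathbf W_*\|_F$: $\widetilde O\big(\frac dN+\frac{d^2}{N^2\varepsilon^2}+\frac1{N\varepsilon}\big)$.*
2. *If $\|\mathbf W_*\|_F=O(1)$, $\lambda_i\le i^{-r}$ for a fixed $r>1$, and $N\varepsilon\ge(CL)^C$: $\widetilde O\big(N^{-\frac r{1+r}}+(N\varepsilon)^{-\frac{2r}{2+r}}+(N\varepsilon)^{-1}\big)$.*
3. *If $\|\mathbf W_*\|_F=O(1)$, $\lambda_i\le e^{-i}$, and $N\varepsilon\ge CL^8$: $\widetilde O\big((N\varepsilon)^{-1}\big)$.*

**Remark 7.** The private effective dimension of [8] contains $\sum_{i<k}\lambda_i^{-1}$, which is large when the leading eigenvalues are spread out. Here the corresponding term is $k^2$, because both the stability test and the noise follow the geometry of the data.

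## 7 Conclusions

Leave-one-out stability on typical samples can be turned into worst-case differential privacy, in polynomial time and with $\widetilde O(1/\varepsilon)$ sample overhead. This separates the design of a non-convex learner from its privacy analysis. It yields private learners for all locally regular models that have a non-private initializer. It also extends dimension-free private regression from one neuron to fixed, non-degenerate networks on Gaussian features.

## Limitations

The running time and constants are large, and we report no experiments. The factor $1/\varepsilon$ multiplies the learner's sample size. The parameters $\Delta$ and $k$ are inputs. Theorem 6.2 needs Gaussian features and a well-specified, non-degenerate model, and its running time is exponential in $m^2+s$. We prove no lower bound for networks and do not claim that the term $1/(N\varepsilon)$ is necessary.

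## A Algorithms

**Algorithm 1** DP-StableBag

1. **Input**: dataset $D$, learner $f$, and $n,\Delta,R,\lambda$. Set the parameters by (2).
2. For $j=1,\dots,J$, draw a fresh $q$-subsample $S_j$ of $D$ and run Algorithm 2 on it.
3. **Return** the average of the outputs other than $\bot$, or $\bot$ if there are none.

**Algorithm 2** Checked-Average

1. **Input**: dataset $S$. With probability $1/2$, return $\bot$.
2. Set $\mathbf A=\lambda\mathbf I+\frac1{Ln}\sum_{S}\mathbf x\mathbf x^\top$. If $\mathbf A$ is singular, return $\bot$.
3. Set $\ell=\frac1{Ln}\max_S\mathbf x^\top\mathbf A^{-1}\mathbf x$, with $\ell=0$ for empty $S$. Continue with probability $\exp(-L(\ell/h-1)_+)$, and otherwise return $\bot$.
4. Draw $M$ independent $(1/L)$-subsamples $T_1,\dots,T_M$ of $S$. If any is not $(\mathbf A,\Delta,R)$-stable, return $\bot$.
5. **Return** $\frac1M\sum_if(T_i)+\sigma\mathbf A^{-1/2}\mathbf G$, where $\mathbf G\in\mathbb R^{d\times m}$ is standard Gaussian.

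Algorithm 3 uses the following non-private statistic of a dataset $T$ of pairs $(\mathbf u,y)$. Let $\tilde y$ be $y$ clipped to $[-C,C]$, and set
$$\mathbf S=\sum_T\mathbf u\mathbf u^\top,\qquad\mathbf K=\mathbf S^{-1}\sum_T\tilde y\,\mathbf u\mathbf u^\top.$$
Let the columns of $\mathbf Y$ span the eigenvectors of $\mathbf K$ for the $m$ eigenvalues farthest from the sample mean of $\tilde y$. Define
$$\boldsymbol\Pi(T)=\mathbf Y(\mathbf Y^\top\mathbf S\mathbf Y)^{-1}\mathbf Y^\top\mathbf S,$$
and put $\boldsymbol\Pi(T)=0$ if this is undefined.

**Algorithm 3** DP-StableNet

1. **Input**: dataset $D$ and cut-off $k$. If $100k\ge d$, set $\boldsymbol\Phi=\mathbf I$. Otherwise draw $\boldsymbol\Phi\in\mathbb R^{100k\times d}$ with i.i.d. $\mathcal N(0,\frac1{100k})$ entries. Replace each $\mathbf x$ by $\mathbf u=\boldsymbol\Phi\mathbf x$.
2. Split the data into parts $0,\dots,L+1$ of size $N'=\lfloor N/(L+2)\rfloor$. Set $n=\lceil C_1kL^4\rceil$ and $\lambda=0$.
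3. On part $0$, run Algorithm 1 with $f\equiv0$ and $\Delta=R=1$. Let $\mathbf V_0$ be the output times $\sqrt J/\sigma$.
4. For $t=1,\dots,L$, obtain $\mathbf V_t$ by running Algorithm 1 on part $t$ with $f(T)=\boldsymbol\Pi(T)\mathbf V_{t-1}$, $\Delta=CL^{3/2}\sqrt k/n$ and $R=C$. If any run aborts, return $\bot$.
5. On part $L+1$, run the exponential mechanism over a grid of mesh $1/N$ of pairs $(\mathbf R,\boldsymbol\theta)\in[-C,C]^{m\times m}\times[-1,1]^s$. Score a pair by the squared losses of $F_{\boldsymbol\theta}(\mathbf R^\top\mathbf V_L^\top\mathbf u)$, each clipped at $CL$.
6. **Return** $\mathbf W_{\rm priv}=\boldsymbol\Phi^\top\mathbf V_L\mathbf R$ and $\boldsymbol\theta_{\rm priv}=\boldsymbol\theta$.

## B Supporting Lemmas

We use the Gaussian and exponential mechanisms as in [12], and the following standard facts.

**Lemma B.1** (Advanced composition [12]). *For every $\delta'>0$, the composition of $J$ algorithms that are each $(\varepsilon_0,\delta_0)$-DP is $\big(\varepsilon_0\sqrt{2J\log(1/\delta')}+J\varepsilon_0(e^{\varepsilon_0}-1),\ J\delta_0+\delta'\big)$-DP.*

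**Lemma B.2** ([29], Theorem 9.2.4 and its tail form). *Under Assumption 3.3, let $\widehat{\mathbf H}$ be the empirical second moment of $a\ge1$ records. With probability at least $1-2e^{-t}$,*
$$\|\mathbf H_\lambda^{-1/2}(\widehat{\mathbf H}-\mathbf H)\mathbf H_\lambda^{-1/2}\|\lesssim\sqrt{\frac{D_{\rm eff}+t}a}+\frac{D_{\rm eff}+t}a.$$

**Lemma B.3.** *Let $\bar X$ be the average of $a$ i.i.d. copies of a vector $X$ in a Hilbert space.*

1. *If $\|X\|\le r$, then $\|\bar X-\mathbb EX\|\le r(1+\sqrt{2t})/\sqrt a$ with probability at least $1-e^{-t}$.*
2. *For $s\ge2$, $(\mathbb E\|\bar X-\mathbb EX\|^s)^{1/s}\lesssim\sqrt{s/a}\,(\mathbb E\|X\|^s)^{1/s}$.*

The first part follows from the bounded differences inequality. The second is the Marcinkiewicz–Zygmund inequality.

## C DP-StableBag

### C.1 Privacy Guarantee

Write $\mathcal B$ for Algorithm 2. Note that $L\ge2$ and $M\ge20L$.

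**Lemma C.1** (One-sided privacy). *For every dataset $S$, every $z\in S$ and every event $O$, with $S'=S-z$,*
$$\mathbb P(\mathcal B(S)\in O)\le e^9\,\mathbb P(\mathcal B(S')\in O)+2e^{-L}.$$

**Proof.** Line 1 gives $\mathbb P(\mathcal B(S)=\bot)\le2\,\mathbb P(\mathcal B(S')=\bot)$, so we may assume $\bot\notin O$. Primes denote quantities computed from $S'$. Let $b$ be the probability that a bag of $S$ is not $(\mathbf A,\Delta,R)$-stable.

If $\mathbf A$ is singular, or $\ell>2h$, or $b>L/M$, then line 5 is reached with probability at most $e^{-L}$, and the claim holds. Assume none of these occurs. Then
$$(1-2h)\mathbf A\preceq\mathbf A'\preceq\mathbf A,\qquad\det\mathbf A'\ge(1-2h)\det\mathbf A.\tag{3}$$

*Step 1: reaching line 5.* By (3), $\ell'\le\ell/(1-2h)\le\ell+8h^2$. So the probability of passing line 3 on $S$ is at most $e^{8hL}\le e^2$ times that on $S'$.

Since $\mathbf A'\preceq\mathbf A$, a bag that is unstable for $\mathbf A'$ is unstable for $\mathbf A$. A bag of $S$ conditioned to miss $z$ is a bag of $S'$. This proves (1), so $b'\le b+2b/L\le b+2/M$. In particular $b'\le2L/M\le1/2$, and
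$$\Big(\frac{1-b}{1-b'}\Big)^M\le\Big(1+\frac4M\Big)^M\le e^4.$$
Thus line 5 is reached on $S$ with at most $e^6$ times the probability on $S'$.

*Step 2: the averages are close.* Given that line 5 is reached, the bags are i.i.d. and conditioned on being stable. Let $\boldsymbol\mu,\boldsymbol\mu'$ be the conditional means of $f$.

Couple a bag $T$ of $S$ with the bag $T'=T-z$ of $S'$, where $T'=T$ if $z\notin T$. Let $\mathcal G,\mathcal G'$ be their stability events. On $\mathcal G$, we have $\|f(T)\|_{\mathbf A}\le R$ and $\|f(T)-f(T')\|_{\mathbf A}\le\Delta$. On $\mathcal G'$, (3) gives $\|f(T')\|_{\mathbf A}\le2R$.

We also have $\mathbb P(\mathcal G'^c\mid\mathcal G)\le4L/M$ and $\mathbb P(\mathcal G^c\mid\mathcal G')\le2L/M$. Comparing both means with the means conditioned on $\mathcal G\cap\mathcal G'$ gives
$$\|\boldsymbol\mu-\boldsymbol\mu'\|_{\mathbf A}\le\Delta+2R\cdot\frac{4L}M+4R\cdot\frac{2L}M\le2\Delta.$$
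By Lemma B.3(1) and the choice of $M$, each empirical average is within $\Delta$ of its mean in $\|\cdot\|_{\mathbf A}$, with probability at least $1-e^{-L}$.

*Step 3: the noise hides the difference.* Let $\gamma_{\mathbf a,\mathbf A}$ be the law of $\mathbf a+\sigma\mathbf A^{-1/2}\mathbf G$. Fix averages $\mathbf a,\mathbf a'$ within $\Delta$ of their means, so $\|\mathbf a-\mathbf a'\|_{\mathbf A}\le4\Delta$.

Under $\gamma_{\mathbf a,\mathbf A}$, the log-likelihood ratio to $\gamma_{\mathbf a',\mathbf A}$ has law $\mathcal N(u^2/2,u^2)$ with $u\le1/\sqrt{2L}$. It exceeds $2$ with probability at most $e^{-L}$. By (3), the density ratio of $\gamma_{\mathbf a',\mathbf A}$ to $\gamma_{\mathbf a',\mathbf A'}$ is everywhere at most $(1-2h)^{-m/2}\le e^{1/2}$. Hence
$$\gamma_{\mathbf a,\mathbf A}(O)\le e^{5/2}\gamma_{\mathbf a',\mathbf A'}(O)+e^{-L}.$$
Average over $\mathbf a$ and $\mathbf a'$, using $(1-e^{-L})^{-1}\le e^{1/2}$. The output laws given line 5 then satisfy $\nu(O)\le e^3\nu'(O)+2e^{-L}$. Combining this with Step 1 proves the lemma. $\square$

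**Proof of Theorem 4.1.** If $J=0$, the output is constant. Otherwise $q\le e^{-11}$.

Let $P_D$ be the law of one round on $D$. Let $D,D'$ differ in one position, and let $D_0$ be either dataset with that position deleted. The subsample misses this position with probability $1-q$. Conditioning on whether it does, Lemma C.1 gives
$$P_D(O)\le(1+e^9q)P_{D_0}(O)+2e^{-L},\qquad P_{D'}(O)\ge(1-q)P_{D_0}(O).$$
So one round is $(\varepsilon_0,2e^{-L})$-DP with $\varepsilon_0=e^{10}q\le1$.

By (2), $J\varepsilon_0^2\le e^{-3}\varepsilon^2/L$ and $J\le N^2$. Apply Lemma B.1 with $\delta'=\delta/2$. The first parameter is at most $\varepsilon_0\sqrt{2JL}+2J\varepsilon_0^2\le\varepsilon$, and the second is at most $2N^2e^{-L}+\delta/2\le\delta$. Finally, each bag takes at most $N+1$ calls. $\square$

### C.2 Utility Guarantee

**Proof of Theorem 4.2.** Draw the coins, subsamples and bags of all rounds in advance. Let $\mathcal J$ be the set of rounds that pass line 1. Let $\mathcal E$ be the event that:

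- $|\mathcal J|\ge J/4$;
- in every round, $\frac12\mathbf H_\lambda\preceq\mathbf A\preceq2\mathbf H_\lambda$;
- every record has $\mathbf x^\top\mathbf H_\lambda^{-1}\mathbf x\lesssim D_{\rm eff}+L$;
- every bag is $(2\mathbf H_\lambda,\Delta,R)$-stable and has $f=f^\circ$.

The hypothesis on $N$ gives $J\ge8L$ and $1/J\lesssim n^2L^3/(N\varepsilon)^2$. The first three conditions together fail with probability at most $1/N$. This follows from Chernoff bounds for $|\mathcal J|$ and $|S_j|$, and from Lemma B.2 with $t=3L$, applied to each $S_j$ and to each single record. Every bag has the law of $T$, so the last condition fails with probability at most $JM\beta$.

On $\mathcal E$ we have $\ell\lesssim(D_{\rm eff}+L)/(Ln)$, so $\ell\le h$ by the hypothesis on $n$. No round in $\mathcal J$ aborts. The output is therefore $\overline{\mathbf W}+\mathbf Z$, where $\overline{\mathbf W}$ averages $f^\circ$ over the bags of these rounds. The columns of $\mathbf Z$ have covariance $\boldsymbol\Gamma=\sigma^2|\mathcal J|^{-2}\sum_{j\in\mathcal J}\mathbf A_j^{-1}$. This proves the last claim of the theorem and gives
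$$\mathbb E\big[\|\mathbf Z\|_{\mathbf B}^2\mathbb 1_{\mathcal E}\big]\le\frac{8\sigma^2}J\,m\operatorname{tr}(\mathbf B\mathbf H_\lambda^{-1}).$$

Let $\mathbf U=\mathbb E[f^\circ(T)\mid D]$. Given $D$, the bag averages of different rounds are independent with mean $\mathbf U$, and they are independent of $\mathcal J$. Hence $\mathbb E[\|\overline{\mathbf W}-\mathbf U\|_{\mathbf B}^2\mathbb 1_{|\mathcal J|\ge J/4}]\le4v/J$.

It remains to bound the variance of $\mathbf U$. Let $I$ be the random index set of $T$. For fixed $I$, write the Hoeffding decomposition $f^\circ(D_I)=\sum_K\phi_{I,K}$, where $\phi_{I,K}=0$ unless $K\subseteq I$. The components of $\mathbf U$ are $\mathbb E_I\phi_{I,K}$. By orthogonality and Cauchy–Schwarz,
$$\mathbb E\|\mathbf U-\mathbb E\mathbf U\|_{\mathbf B}^2=\sum_{K\ne\emptyset}\mathbb E\|\mathbb E_I\phi_{I,K}\|_{\mathbf B}^2\le\sum_{K\ne\emptyset}\mathbb P(K\subseteq I)\,\mathbb E\|\phi_{I,K}\|_{\mathbf B}^2\le\frac nNv.$$
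Adding the bias to these three bounds completes the proof. $\square$

## D Arbitrary Initializers

In this appendix and the next, an event is *overwhelming* if it fails with probability at most $e^{-20L}$.

**Proof of Theorem 5.2.** Split the data into two halves. Set
$$\tau=\lceil4\kappa L\rceil,\qquad n=\lceil C_1(n_0+p)L^7\rceil,\qquad a=\frac n{4(\tau+1)},$$
where $C_1$ is a large constant.

*The learner.* Give each record of the first half an independent uniform label in $\{0,\dots,\tau\}$ and a random seed. On input $T$, run $\mathcal I$ on $CL$ disjoint blocks of $n_0$ records with label $0$. Let $\mathbf w_0$ be an output that has more than half of the outputs within distance $1/(3\kappa)$. For $t=1,\dots,\tau$, set
$$\mathbf w_t=\mathbf w_{t-1}-\hat{\boldsymbol l}_t(\mathbf w_{t-1}),$$
where $\hat{\boldsymbol l}_t$ averages $\boldsymbol l$ over the records with label $t$. Let $f(T)=\mathbf w_\tau$, or $0$ if some step is undefined.

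*Accuracy.* Each label overwhelmingly occurs more than $a+1$ times. Condition on the labels. By Hoeffding's inequality, more than half of the outputs of $\mathcal I$ are overwhelmingly within $1/(6\kappa)$ of $\mathbf w_*$. Then $\mathbf w_0$ exists and is within $1/(2\kappa)$ of $\mathbf w_*$.

Fix $\mathbf w,\mathbf w'$ in the ball of Assumption 5.1. Apply Lemma B.3(2), condition (B) and Markov's inequality with $s=CL$. Overwhelmingly, every record has $\|\boldsymbol l(\mathbf w,z)\|\lesssim L^2\sqrt p$, and
$$\|(\hat{\boldsymbol l}_t-\bar{\boldsymbol l})(\mathbf w)\|\le\zeta,\qquad\|(\hat{\boldsymbol l}_t-\bar{\boldsymbol l})(\mathbf w)-(\hat{\boldsymbol l}_t-\bar{\boldsymbol l})(\mathbf w')\|\le\zeta\|\mathbf w-\mathbf w'\|,\tag{4}$$
where $\zeta=CL^{5/2}\sqrt{p/a}\le1/(2\kappa^2)$.

Batch $t$ is independent of the earlier batches, so (4) applies at $\mathbf w_{t-1}$. By (A), $\|\mathbf w_t-\mathbf w_*\|\le(1-1/\kappa)\|\mathbf w_{t-1}-\mathbf w_*\|+\zeta$. The iterates stay in the ball, and $\|\mathbf w_\tau-\mathbf w_*\|\lesssim\zeta$. The same holds on $T-z$ for each $z$.

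*Stability.* Compare the runs on $T$ and $T-z$. At every step after the batch containing $z$, both current iterates are independent of the new batch. By (A) and (4), their distance shrinks by a factor $1-1/(2\kappa)$.

If $z$ has label $0$, the final distance is at most $(1-\frac1{2\kappa})^\tau\le N^{-4}$. Otherwise the runs agree until the batch of $z$, where they separate by at most $CL^2\sqrt p/a$.

Take a union bound over records and steps. Except with probability $\beta\le e^{-16L}$, the sample $T$ is $(2\mathbf I,\Delta,R)$-stable with $\Delta=CL^2\sqrt p/a$ and $R=3N$, and $\|f(T)-\mathbf w_*\|\lesssim\zeta$. Let $f^\circ=f$ on this event and $f^\circ=\mathbf w_*$ elsewhere.

*A private starting point.* Run the Euclidean version of Algorithm 1 on the first half. Here $JM\lesssim LN^6$, so $JM\beta\le1/N$. Theorem 4.2 with $\mathbf B=\mathbf I$ bounds the mean squared error on $\mathcal E$ by
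$$C(\zeta^2+L\Delta^2p)\lesssim\frac{L^5p}a+\frac{L^5p^2}{a^2}\lesssim\frac1{C_1}.$$
For large $C_1$, the output is within $1/(2\kappa)$ of $\mathbf w_*$ with probability at least $0.95$.

*Refinement.* From this point, take $\tau$ steps of the same iteration on disjoint equal batches of the second half. Clip each $\boldsymbol l$ to norm $CL^2\sqrt p$. Add Gaussian noise of standard deviation $CL^{5/2}\sqrt p\,\tau/(N\varepsilon)$ to each coordinate of the batch average. Each step is $(\varepsilon,\delta)$-DP. Every record is used by only one private procedure, so the whole algorithm is $(\varepsilon,\delta)$-DP.

Overwhelmingly, a step clips nothing and differs from the population step by at most
$$\zeta'=C\Big(L^3\sqrt{p/N}+\frac{L^4p}{N\varepsilon}\Big)\le\frac1{\kappa^2}.$$
As before, the iterates stay in the ball and end within $N^{-4}+\kappa\zeta'$ of $\mathbf w_*$. $\square$

## E Networks

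### E.1 Privacy Guarantee

The matrix $\boldsymbol\Phi$ does not depend on the data. Each part of the data is used by one procedure, which is $(\varepsilon,\delta)$-DP for every value of the earlier outputs. Hence Algorithm 3 is $(\varepsilon,\delta)$-DP. Its running time is polynomial because $M\lesssim Ln^2$ and the grid has $O(N)^{m^2+s}$ points.

### E.2 Utility Guarantee

Let $k_1\le100k$ be the dimension of $\mathbf u$. Put $\boldsymbol\Sigma=\boldsymbol\Phi\mathbf H\boldsymbol\Phi^\top$, which is almost surely invertible, and $\mathbf g=\boldsymbol\Sigma^{-1/2}\mathbf u\sim\mathcal N(0,\mathbf I)$.

**Lemma E.1.** *With probability at least $0.98$ over $\boldsymbol\Phi$, some $\mathbf V$ has $\mathbb E\|\mathbf W_*^\top\mathbf x-\mathbf V^\top\mathbf u\|^2\lesssim b_k$.*

**Proof.** This is trivial if $\boldsymbol\Phi=\mathbf I$. Otherwise work in the eigenbasis of $\mathbf H$. Split $\boldsymbol\Phi=[\boldsymbol\Phi_1,\boldsymbol\Phi_2]$ and $\mathbf W_*=[\mathbf W_1;\mathbf W_2]$ after coordinate $k$. With probability at least $0.99$, the least singular value of $\boldsymbol\Phi_1$ is at least $1/2$.

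Take $\mathbf V=\boldsymbol\Phi_1(\boldsymbol\Phi_1^\top\boldsymbol\Phi_1)^{-1}\mathbf W_1$. Then $\boldsymbol\Phi_1^\top\mathbf V=\mathbf W_1$ and $\|\mathbf V\|_F\le2\|\mathbf W_*\|_F$. The remaining error is $\boldsymbol\Phi_2^\top\mathbf V-\mathbf W_2$. Since $\boldsymbol\Phi_2$ is independent of $\mathbf V$, its expected squared $\mathbf H$-norm is at most
$$\frac{\|\mathbf V\|_F^2}{k_1}\sum_{i>k}\lambda_i+\lambda_{k+1}\|\mathbf W_*\|_F^2.$$
Apply Markov's inequality. $\square$

Fix such a $\boldsymbol\Phi$. We now use whitened coordinates. A weight matrix $\mathbf V$ becomes $\boldsymbol\Sigma^{1/2}\mathbf V$, and $\mathbf K,\boldsymbol\Pi$ become the same statistics computed from $\mathbf g$. The norm $\|\cdot\|_{\boldsymbol\Sigma}$ becomes the Frobenius norm.

Let $\mathbf U=\mathbb E[\mathbf g\tilde{\mathbf a}^\top]$. The best linear predictor of $\mathbf W_*^\top\mathbf x$ from $\mathbf g$ has weights $\mathbf V_*=\mathbf U\boldsymbol\Omega^{1/2}$, and its mean squared error is $O(b_k)$ by Lemma E.1. Since $b_k\le c$, this gives $\frac12\mathbf I\preceq\mathbf U^\top\mathbf U\preceq\mathbf I$.

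Let $\mathbf O$ be an orthonormal basis of the range of $\mathbf U$, and let $\mathbf O_\perp$ be one of its complement. Write $\mathbf P=\mathbf O\mathbf O^\top$ and $\mathbf P_\perp=\mathbf I-\mathbf P$. By joint Gaussianity, $\mathbf P_\perp\mathbf g$ is independent of $(\mathbf P\mathbf g,y)$.

Likewise $\mathbf g-\mathbf U\tilde{\mathbf a}$ is independent of $(\tilde{\mathbf a},y)$. With $\mu=\mathbb E\tilde y$ and $\widetilde{\mathbf Q}=\mathbb E[\tilde y(\tilde{\mathbf a}\tilde{\mathbf a}^\top-\mathbf I)]$, it follows that
$$\mathbb E[\tilde y\,\mathbf g\mathbf g^\top]=\mu\mathbf I+\mathbf U\widetilde{\mathbf Q}\mathbf U^\top=:\mu\mathbf I+\mathbf O\mathbf Q_0\mathbf O^\top.\tag{5}$$
By Cauchy–Schwarz, $\|\widetilde{\mathbf Q}-\mathbf Q\|\le(2\,\mathbb E(y-\tilde y)^2)^{1/2}$. This is at most $1/(2\kappa)$ for a large constant clipping level. So all singular values of $\mathbf Q_0$ are at least $1/(4\kappa)$.

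Put $\eta=\sqrt{kL/n}$. Taking $C_1$ large makes $L\eta$ as small as we need.

**Lemma E.2.** *Let $T$ be an $(n/N')$-subsample of one part. Except with probability $e^{-18L}$,*
$$\|\boldsymbol\Pi(T)-\mathbf P\|_F\lesssim\eta,\qquad\max_{z\in T}\|\boldsymbol\Pi(T)-\boldsymbol\Pi(T-z)\|_F\lesssim\frac{L\sqrt k}n.\tag{6}$$

**Proof.** Overwhelmingly $|T|\asymp n$, and we condition on $|T|$. Apply Bernstein's inequality on a net of the sphere. Overwhelmingly, the sample averages of $\mathbf g\mathbf g^\top$, $\tilde y\mathbf g\mathbf g^\top$ and $\tilde y$ are within $O(\eta)$ of their means. By (5),
$$\mathbf K=\mu\mathbf I+\mathbf O\mathbf Q_0\mathbf O^\top+\mathbf E,\qquad\|\mathbf E\|\lesssim\eta.$$
The same holds for each $T-z$.

*The eigenspace as a fixed point.* Write $\mathbf E$ in blocks with respect to $(\mathbf O,\mathbf O_\perp)$. For $\|\mathbf Z\|\le1$, define
$$\Psi(\mathbf Z)=(\mathbf E_{21}+\mathbf E_{22}\mathbf Z)(\mathbf Q_0+\mathbf E_{11}+\mathbf E_{12}\mathbf Z)^{-1}.$$
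This map has values of norm $O(\eta)$ and Lipschitz constant $O(\eta)\le1/2$. It therefore has a unique fixed point $\mathbf Z$, and $\|\mathbf Z\|\lesssim\eta$.

The range of $\mathbf Y=\mathbf O+\mathbf O_\perp\mathbf Z$ is invariant under $\mathbf K$. On it, $\mathbf K-\mu\mathbf I$ acts as $\mathbf Q_0+\mathbf E_{11}+\mathbf E_{12}\mathbf Z$, whose eigenvalues have modulus at least $1/(5\kappa)$. Also, $\mathbf K$ is similar to the symmetric matrix $\mathbf S^{1/2}\mathbf K\mathbf S^{-1/2}$, which is within $O(\eta)$ of (5). By Weyl's inequality its other eigenvalues are within $O(\eta)$ of $\mu$. So $\mathbf Y$ spans the space that defines $\boldsymbol\Pi(T)$.

The matrix $\boldsymbol\Pi(T)$ has rank $m$ and is an $O(1)$-Lipschitz function of $(\mathbf Y,\mathbf S\mathbf Y/|T|)$ near $(\mathbf O,\mathbf O)$, where it equals $\mathbf P$. This proves the first bound.

*Deleting a record.* Let $z=(\mathbf g,y)$, and let primes refer to $T-z$. From $\mathbf S=\mathbf S'+\mathbf g\mathbf g^\top$ and $\mathbf S\mathbf K=\mathbf S'\mathbf K'+\tilde y\mathbf g\mathbf g^\top$, we get
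$$\mathbf K-\mathbf K'=\mathbf S^{-1}\mathbf g\mathbf g^\top(\tilde y\mathbf I-\mathbf K').$$
The matrices $\mathbf Y'$ and $\mathbf K'\mathbf Y'$ have $m$ columns, have bounded norm and are independent of $\mathbf g$. So overwhelmingly $\|\mathbf g^\top\mathbf Y'\|+\|\mathbf g^\top\mathbf K'\mathbf Y'\|\lesssim\sqrt L$ and $\|\mathbf g\|\lesssim\sqrt{kL}$. Since $\Psi(\mathbf Z')$ is a Lipschitz function of $\mathbf K\mathbf Y'$,
$$\|\mathbf Z-\mathbf Z'\|\le2\|\Psi(\mathbf Z')-\Psi'(\mathbf Z')\|\lesssim\|(\mathbf K-\mathbf K')\mathbf Y'\|\lesssim\frac{L\sqrt k}n.$$
Finally, $\mathbf S\mathbf Y-\mathbf S'\mathbf Y'=\mathbf S(\mathbf Y-\mathbf Y')+\mathbf g\mathbf g^\top\mathbf Y'$ has norm $O(L\sqrt k)$. The projector does not change when $\mathbf S'$ is rescaled, so the Lipschitz property gives the second bound. Take a union bound over $z$. $\square$

Let $\boldsymbol\Pi^\circ=\boldsymbol\Pi(T)$ when (6) holds, and $\boldsymbol\Pi^\circ=\mathbf P$ otherwise. Put $\overline{\boldsymbol\Pi}=\mathbb E\boldsymbol\Pi^\circ$.

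The law of $T$ and the event (6) are invariant under orthogonal maps that fix the range of $\mathbf O$ pointwise. So $\overline{\boldsymbol\Pi}$ commutes with all such maps. Together with $\|\overline{\boldsymbol\Pi}-\mathbf P\|_F\lesssim\eta$, this gives
$$\overline{\boldsymbol\Pi}=\mathbf O(\mathbf I+\mathbf E_0)\mathbf O^\top+\omega\mathbf P_\perp,\qquad\|\mathbf E_0\|\lesssim\eta,\qquad|\omega|\sqrt{k_1-m}\lesssim\eta,\tag{7}$$
where $\omega=0$ if $k_1=m$.

**Lemma E.3.** *Let $\rho^2=C\big(kL^3/N+k^2L^{11}/(N\varepsilon)^2\big)$. With probability at least $0.95$, the singular values of $\mathbf O^\top\mathbf V_L$ lie in $[c,C]$ and $\|\mathbf P_\perp\mathbf V_L\|_F\le3\rho$.*

**Proof.** Theorem 4.2 applies to every part, with $D_{\rm eff}=k_1$ and $N'$ records. By its last claim, outside an event of probability $1/N'$, the columns of $\mathbf V_0$ are conditionally i.i.d. $\mathcal N(0,\boldsymbol\Gamma_0)$ with $\frac12\mathbf I\preceq\boldsymbol\Gamma_0\preceq8\mathbf I$. They are independent of the later parts.

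With probability at least $0.97$, the matrix $\mathbf V_0$ has three properties:

- The singular values of $\mathbf O^\top\mathbf V_0$ lie in $[2c,C/2]$, and $\|\mathbf P_\perp\mathbf V_0\|_F\lesssim\sqrt{k_1-m}$.
- $\mathbb E_T\|(\boldsymbol\Pi^\circ-\overline{\boldsymbol\Pi})\mathbf V_0\|_F^2\lesssim\eta^2$.
- Except with probability $e^{-17L}$ over $T$, multiplying by $\mathbf V_0$ enlarges the norm of each matrix in (6) by a factor $O(\sqrt L)$.

The first is a standard bound for Gaussian matrices with a fixed number of columns. The second is Markov's inequality. The third follows from Gaussian concentration for fixed $T$, and then Markov's inequality over $\mathbf V_0$.

Consider step $t$, and take $f^\circ=\boldsymbol\Pi^\circ\mathbf V_{t-1}$. For $t=1$ use the properties above. For $t\ge2$ use $\|\mathbf V_{t-1}\|_F\lesssim1$, which the induction below maintains. In both cases Lemma E.2 gives the stability required by Theorem 4.2, with $\beta\le e^{-16L}$ and $v\lesssim\eta^2$.

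Apply that theorem with target $\overline{\boldsymbol\Pi}\mathbf V_{t-1}$, so that the bias is zero. On its event $\mathcal E$, the error $\mathbf N_t=\mathbf V_t-\overline{\boldsymbol\Pi}\mathbf V_{t-1}$ has second moment at most a constant times
$$\frac n{N'}\eta^2+\frac{n^2L^3}{N'^2\varepsilon^2}\big(\eta^2+L\Delta^2k\big)\lesssim\frac{kL^2}N+\frac{k^2L^{10}}{N^2\varepsilon^2}.$$
By Markov's inequality, $\|\mathbf N_t\|_F\le\rho$ except with probability $1/(100L)$. The condition $N\varepsilon\ge CkL^7$ makes $L\rho$ as small as we need.

By (7), $\|\mathbf O^\top(\mathbf V_t-\mathbf V_{t-1})\|\lesssim\eta+\rho$. Over $L$ steps, the singular values of $\mathbf O^\top\mathbf V_t$ therefore stay in $[c,C]$. Also by (7),
$$\|\mathbf P_\perp\mathbf V_1\|_F\le C\eta+\rho\le1,\qquad\|\mathbf P_\perp\mathbf V_t\|_F\le e^{-1}\|\mathbf P_\perp\mathbf V_{t-1}\|_F+\rho.$$
This closes the induction and gives $\|\mathbf P_\perp\mathbf V_L\|_F\le e^{1-L}+2\rho\le3\rho$. $\square$

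**Proof of Theorem 6.2.** Work on the events of Lemmas E.1 and E.3. The matrix $\mathbf R_*=(\mathbf O^\top\mathbf V_L)^{-1}\mathbf O^\top\mathbf V_*$ is bounded, and
$$\|\mathbf V_L\mathbf R_*-\mathbf V_*\|_F=\|\mathbf P_\perp\mathbf V_L\mathbf R_*\|_F\lesssim\rho.$$
By Assumption 6.1(A), the grid point nearest to $(\mathbf R_*,\boldsymbol\theta_*)$ has excess risk $O(b_k+\rho^2)$.

For any grid point, let $\psi$ be its prediction minus the true regression function. Its excess loss is $X=\frac12\psi^2-\xi\psi$, and its excess risk is $\mathbb EX=\frac12\mathbb E\psi^2$. Uniformly over the grid,
$$|\psi|+|\xi|\lesssim1+\|\mathbf V_L^\top\mathbf g\|+\|\tilde{\mathbf a}\|+|\xi|,$$
and the right side has bounded sub-Gaussian norm. Overwhelmingly it is $O(\sqrt L)$ on every record of the last part, so no loss is clipped.

Let $\widetilde X$ be $X$ multiplied by the indicator of this bound for one record. Then $|\widetilde X|\lesssim L$, $\mathbb E\widetilde X^2\lesssim L\,\mathbb EX$, and $|\mathbb E\widetilde X-\mathbb EX|\le1/N$. The grid has $e^{O(L)}$ points. By Bernstein's inequality and a union bound, the sample mean of $X$ is overwhelmingly within $\frac12\mathbb EX+CL^2/N'$ of $\mathbb EX$ at all grid points.

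The average clipped loss has sensitivity $O(L/N')$. With probability $1-e^{-L}$, the exponential mechanism returns a point whose empirical risk is within $CL^2/(N'\varepsilon)$ of the minimum. Its excess risk is therefore
$$O\Big(b_k+\rho^2+\frac{L^3}{N\varepsilon}\Big),$$
which implies the stated bound. The total failure probability is below $0.1$. $\square$

### E.3 Specific Distributions

**Proof of Corollary 6.3.** For part 1, take $k=d$, so that $b_k=0$.

For part 2, we have $b_k\lesssim k^{-r}$. Take $k$ of order $\min\{N^{1/(1+r)},(N\varepsilon)^{2/(2+r)}\}$. Then $k/N$ and $k^2/(N\varepsilon)^2$ are both $O(k^{-r})$. The hypotheses of Theorem 6.2 hold once $N\varepsilon\ge(CL)^C$.

For part 3, we have $b_k\lesssim e^{-k}$. Take $k=\max\{m,\lceil\log N\rceil\}$.

In parts 2 and 3, if the chosen $k$ exceeds $d$, use $k=d$ instead. $\square$
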